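# Sensor Allocation for Unknown Sparse Networks with One Sensor and a Nearly Linear Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many measurements it takes to learn a sparse linear network, and an observable sensor allocation for it, when each trajectory records only a few state coordinates. For a stable system with $r$ states and a small number $m$ of inputs, the existing guarantee requires $\exp(\Omega(r/m))$ measurements. We study bounded-degree networks in which only the self-dynamics and the input gains of the nodes are randomly perturbed. Under a mild connectivity condition, one sensor and $r\exp(O(\sqrt{(\log r)/m}))$ measurements suffice to recover almost the whole network in polynomial time, and to find an observable allocation within $o(r)$ sensors of the minimum. This rate is optimal. With a smaller constant in the exponent, every adaptive learner can be forced to place sensors on almost all nodes, even if it records $r^{0.99}$ coordinates at once. With polynomially many measurements we recover the exact graph and a minimum allocation, and on networks of logarithmic diameter a single actuated node is enough for this.

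## I. Introduction

Power grids, buildings and neural circuits have many more state variables than can be recorded at once. Choosing where to place sensors requires a model, and the model must itself be learned with few sensors. Zhang, Cansever and Li [1] showed that this is possible. They record different coordinates in different trajectories, estimate the Markov parameters $B,AB,A^2B,\dots$ row by row, recover $A$, and allocate sensors greedily.

The cost of their guarantee is exponential in the dimension. Recovering $A$ by [1, Lemma 1] requires an estimation error below the $r$-th singular value of $[B\ \ AB\ \cdots]$. The first $k=\lceil r/m\rceil-1$ blocks of this matrix have fewer than $r$ columns. If $\|A\|\le\rho<1$, that singular value is therefore at most $\|B\|\rho^k/(1-\rho)$. With few inputs, the guarantee takes effect only after $\exp(\Omega(r/m))$ measurements. This is so even for a sparse network, which has only $O(r)$ nonzero parameters.

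We find the true cost for sparse networks with heterogeneous nodes. For $m\le(\log r)^{0.99}$ it is

$$
r\exp\Big(\Theta\big(\sqrt{(\log r)/m}\big)\Big)=r^{1+o(1)}. \tag{1}
$$

*In stage one*, we recover the outgoing edges and weights of almost every node at this cost, without ever recording two nodes together (Theorem 1). The graph is unknown, and the result covers every large strongly connected graph of bounded degree. At polynomial cost we recover the entire network, even when the input enters at a single node, provided it reaches all nodes in $O(\log r)$ steps (Theorem 2). Neither result assumes stability or a controllability margin.

*In stage two*, we turn the learned graph into an observable allocation. It is within $o(r)$ sensors of the minimum at cost (1), and exactly minimum at polynomial cost (Theorem 3).

Finally, we prove a matching lower bound for both stages (Theorem 4). It allows feedback inputs, adaptive sensor placement, and $r^{1-\gamma}$ simultaneous sensors for any fixed $\gamma>0$.

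*Notations:* We write $[r]=\{1,\dots,r\}$ and $e_i$ for the $i$-th one-hot vector. For a matrix $M$, $[M]_i$ is its $i$-th row, $M_{ST}$ is a submatrix, and $\sigma_k(M)$ is its $k$-th largest singular value. The norm $\|\cdot\|$ is Euclidean or spectral. The symbols $\kappa,\kappa_0,\kappa_1,\dots$ denote constants, at least $1$, that depend only on the model parameters $d,\alpha,\phi,\sigma_w,\sigma_\eta$. The value of $\kappa$ may change between statements.

### A. Related Work

**Sensor allocation.** For a known matrix, the minimum allocation is hard to approximate beyond a logarithmic factor [2]. For generic networks with self-dynamics, it is determined by the strongly connected components [3], [4]. Lemma 1 below is a version of this known fact. Our concern is the cost of finding those components from data.

**Sparse system identification.** Finite-sample guarantees are available when the full state is measured [5]. Sparse regression on response data has been used for network reconstruction in [6]–[8], and our estimator is of the same type. Uniqueness of the sparse solution depends on a rank or coherence condition, and [6], [8] show that network data can violate such conditions. We prove a quantitative condition of this kind for arbitrary graphs of bounded degree. Identifiability from noiseless partial trajectories is studied in [9].

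**Missing observations.** Guarantees for subsampled autoregressions [10]–[12] and for shotgun neural recordings [13] rest on estimated pairwise covariances. In the measurement model of [1], covering all pairs with $\bar n\ge2$ sensors takes $\Omega(r^2/\bar n)$ measurements, and one sensor covers no pair. Connections between separately recorded populations were estimated empirically in [14].

**Techniques.** Our model follows smoothed analysis [15]. The use of fractional moments in random diagonal entries comes from localization theory [16]. The square root in (1) reflects the $\log^2(1/\epsilon)$ metric entropy of analytic functions [17]. The lower bound uses an idea from shotgun assembly [18]: nodes with matching neighborhoods can be exchanged.

## II. Preliminaries & Problem Setup

### A. System & Measurement Model

As in [1], each trajectory follows

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=C(x_t+\eta_t),\qquad x_0=0,
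$$

with $x_t\in\mathbb R^r$ and $u_t\in\mathbb R^m$. The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $\eta_t\sim\mathcal N(0,\sigma_\eta^2I)$ are independent, and $\sigma_\eta>0$. The rows of $C$ are distinct one-hot vectors, one per sensor. The matrix $C$ is fixed within a trajectory, and every coordinate is accessible.

Write $A=W+\operatorname{diag}(\xi)$, where $W$ has zero diagonal. The graph has an edge $j\to i$ when $W_{ij}\ne0$. In that case $j$ is a *parent* of $i$, and $i$ is a *child* of $j$.

**Assumption 1.** The matrix $W$ is deterministic. Every node has at most $d$ parents and at most $d$ children. Every nonzero entry of $W$ has magnitude at least $\alpha\in(0,1]$.

**Assumption 2.** The entries of $\xi$ are independent and have densities bounded by $\phi$. Almost surely, $\|A\|\le1$.

**Assumption 3.** The entries of $B$ are independent of each other and of $\xi$. They lie in $[-1,1]$ and have densities bounded by $\phi$.

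The couplings may be signed, symmetric, or all equal. The self-dynamics and input gains may be small independent perturbations of arbitrary nominal values. Theorem 2 does not use Assumption 3.

The bound $\|A\|\le1$ is a normalization. If $\|A\|\le\mu$ for a known $\mu>1$, divide $y_{k+1}$ by $\mu^k$ in the experiments below. This gives the responses of $(A/\mu,B)$ with the same bound on the noise variance, so unstable systems are covered.

Let $\operatorname{dist}(v,i)$ be the length of a shortest directed path from $v$ to $i$. For sets, take the minimum over their elements. We call $v$ an *ancestor* of $i$ if this distance is finite. A directed ball of radius $R$ has at most $(d+1)^R$ nodes, and an undirected ball has at most $(2d+1)^R$. A *sink component* is a strongly connected component with no outgoing edge.

### B. The Sensor Allocation Problem

Before each trajectory, the learner chooses its length and at most $\bar n$ sensor locations. During the trajectory it applies inputs with $\|u_t\|\le1$. All choices may be randomized and may depend on earlier readings. The cost $N$ is the total number of scalar measurements.

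The learner must output an allocation $\hat C$ with $\hat n$ sensors such that $(A,\hat C)$ is observable. We write $n^*$ for the smallest possible number of sensors.

### C. Overview of Our Solution

Stage one (Section III) learns a subgraph that contains almost all true edges and no false ones. Stage two (Section IV) places a sensor in each of its sink components. The experiments are nonadaptive and use $\bar n=1$. Section VI shows that adaptivity and additional sensors cannot improve the rate.

## III. Stage One: Sparse System Identification with One Sensor

### A. Rationale of the algorithm design

A sensor at node $i$ reveals the $i$-th row of each $G_k=A^kB$. These rows satisfy $[G_{k+1}]_i=[A]_iG_k$. The shifted response of a node is thus a combination of its own response and those of its parents, and we can search for that combination directly.

A rough count suggests the precision needed. At precision $e^{-\ell}$, the responses of a node show about $m\ell$ numbers with about $\ell$ digits each. Naming a parent takes about $\log r$ digits. One may therefore hope that $m\ell^2\approx\log r$ is enough. The difficulty is that nearby nodes have strongly dependent responses, and that different paths can cancel.

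### B. Algorithm

**Algorithm 1: Sparse identification**

1. **Init:** horizon $L$, accuracy $\tau$, and confidence $\delta$. Set
$$n_{\rm rep}=\Big\lceil 2\big((L+1)\sigma_w^2+\sigma_\eta^2\big)\tau^{-2}\log\big(4rm(L+1)/\delta\big)\Big\rceil .$$
2. For each node $i$ and input channel $a$, run $n_{\rm rep}$ trajectories with $C=e_i^\top$, $u_0=e_a$, and all later inputs zero. For $0\le k\le L$, let the $(i,a)$ entry of $\hat G_k$ be the average of $y_{k+1}$.
3. Call a set $P\subseteq[r]\setminus\{i\}$ with $|P|\le d$ *feasible for $i$* if some *witness* $f\in[-1,1]^r$, supported on $P\cup\{i\}$, satisfies
$$\big\|[\hat G_{k+1}]_i-f^\top\hat G_k\big\|_\infty\le(d+2)\tau\qquad\text{for all }0\le k<L.$$
Stop with failure if some node has no feasible set.
4. Declare the edge $j\to i$ if $j$ belongs to every feasible set for $i$. Obtain $[\hat A]_i$ from any witness by keeping only its entries at $i$ and at the declared parents.
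5. **Output:** $\hat A$ and the declared graph.

The algorithm takes $N=rm(L+1)n_{\rm rep}$ measurements. It solves $O(r^{d+1})$ linear programs, each with at most $d+1$ variables.

### C. Theoretical Guarantee

Call node $j$ *$\epsilon$-recovered* if its declared children are exactly its children and $|\hat A_{ij}-A_{ij}|\le\epsilon$ for all $i$. Set

$$
s=2d+1,\qquad \ell=8s+\Big\lceil\sqrt{(\log r)/m}\Big\rceil .
$$

Call a node *deep* if it has more than $s(d+1)^\ell$ ancestors. This threshold is $r^{o(1)}$, so every node of a large strongly connected graph is deep. Throughout, $r\ge s$, $0<\epsilon\le\alpha$, and $0<\delta\le1/2$.

**Theorem 1 (Recovery at Nearly Linear Cost).** *Suppose Assumptions 1–3 hold and $1\le m\le\log r$. For suitable $L$ and $\tau$, Algorithm 1 uses*

$$
N\le r(\log r)^2(\epsilon\delta)^{-\kappa}\exp\Big(\kappa\sqrt{(\log r)/m}\Big)
$$

*measurements. With probability at least $1-\delta$, it declares no false edge, and all but at most $\epsilon r$ of the deep nodes are $\epsilon$-recovered.*

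The probability is over the system and the noise. When $m\le(\log r)^{1-\gamma}$ for a fixed $\gamma>0$, the factor $(\log r)^2$ is absorbed by the exponential. We may then take $\epsilon=\delta=\exp(-\sqrt{(\log r)/m})$ and retain the rate (1).

The next result allows a deterministic input vector and recovers every node.

**Theorem 2 (Exact Graph Recovery).** *Suppose Assumptions 1 and 2 hold. Let $B=b\in[-1,1]^r$ be a fixed vector whose nonzero entries have magnitude at least $\beta$. Suppose $\operatorname{dist}(\operatorname{supp}b,i)\le R$ for every node $i$. For suitable $L$ and $\tau$, Algorithm 1 uses*

$$
N\le\big(r2^R/(\beta\epsilon\delta)\big)^\kappa
$$

*measurements, and with probability at least $1-\delta$ every node is $\epsilon$-recovered.*

For $b=e_v$ and $R=O(\log r)$, this is a polynomial bound with one actuator and one sensor. Under Assumption 3, a column of $B$ meets the hypothesis with $R=0$ and $\beta=\delta/(2\phi r)$, except with probability $\delta$. The cost is then polynomial on every graph of bounded degree.

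## IV. Stage Two: Sensor Allocation from the Learned Graph

Under our assumptions, observability depends only on the graph.

**Lemma 1.** *Under Assumptions 1 and 2, the following holds almost surely for all allocations $C$ simultaneously: $(A,C)$ is observable if and only if every node has a directed path to a sensor. In particular, $n^*$ is the number of sink components.*

**Algorithm 2: Sensor allocation.** Compute the sink components of the declared graph and place one sensor in each.

A missed edge may cost an extra sensor, but it cannot destroy observability. This is why Algorithm 1 declares only the edges shared by all feasible sets.

**Theorem 3 (Allocation Guarantee).** *With probability at least $1-\delta$, the output of Algorithm 2 is observable and satisfies:*

1. *$\hat n\le n^*+\epsilon r+r_0$ in the setting of Theorem 1, where $r_0$ is the number of nodes that are not deep;*
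2. *$\hat n=n^*$ in the setting of Theorem 2.*

## V. Proofs for Theorems 1–3 and Lemma 1

We first reduce recovery to a property of the true system. Lemmas 3 and 4, which establish that property, are proved in Appendix A.

Let $\mathcal C$ be the set of vectors in $[-2,2]^r$ with at most $s$ nonzero entries. Call node $j$ *separated* if

$$
\max_{0\le k<L}\|c^\top A^kB\|_\infty>2(d+2)\tau\qquad\text{for all }c\in\mathcal C\text{ with }|c_j|\ge\epsilon .
$$

**Lemma 2.** *With probability at least $1-\delta/2$ over the noise, no false edge is declared and every separated node is $\epsilon$-recovered.*

*Proof.* Each reading is Gaussian with variance at most $(L+1)\sigma_w^2+\sigma_\eta^2$, and its mean is the corresponding entry of $G_k$. By a union bound, all entries of all $\hat G_k-G_k$ have magnitude at most $\tau$ with probability at least $1-\delta/2$.

On this event the true row $[A]_i$ is a witness for the true parent set. Hence no false edge is declared.

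For any witness $f$, the vector $c=[A]_i^\top-f$ belongs to $\mathcal C$. For $k<L$ it satisfies

$$
\|c^\top A^kB\|_\infty=\|[G_{k+1}]_i-f^\top G_k\|_\infty\le2(d+2)\tau .
$$

If $j$ is separated, it follows that $|A_{ij}-f_j|<\epsilon$. If $j$ is also a parent of $i$, then $f_j\ne0$ because $\epsilon\le\alpha$. So $j$ belongs to every feasible set for $i$. ∎

### A. Proof of Theorem 1

Let $\mathcal K_L(c)$ be the $L\times r$ matrix with rows $c^\top,c^\top A,\dots,c^\top A^{L-1}$. We use the randomness of $\xi$ to show that this matrix has $\ell$ large singular values (*Step 1*). The randomness of $B$ then gives a small-ball bound for fixed $c$ (*Step 2*). That bound is strong enough for a union bound over all supports (*Step 3*).

*Step 1.* The main estimate is the following.

**Lemma 3.** *Let $j$ be deep, let $\lambda\ge\ell$, and set $L=\lceil\kappa\lambda\rceil$. With probability at least $1-s(2d+1)^{2s\ell}e^{-\lambda}$,*

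$$
\sigma_\ell(\mathcal K_L(c))\ge e^{-\kappa\lambda}\qquad\text{for all }c\in\mathcal C\text{ with }|c_j|\ge e^{-\lambda}.
$$

Take $\lambda=\kappa_0\ell+\log(1/(\epsilon\delta))$, with $\kappa_0$ large enough that

$$
\big(s(2d+1)^{2s\ell}+1\big)e^{-\lambda}\le\epsilon\delta/2. \tag{2}
$$

Choose $L$ as in Lemma 3. Fix a deep node $j$, and condition on a value of $\xi$ for which the conclusion of the lemma holds.

*Step 2.* Fix $c\in\mathcal C$ with $|c_j|\ge\epsilon$. The matrix $\mathcal K_L(c)$ has at most $n_0=s(d+1)^L$ nonzero columns. By the Cauchy–Binet formula, the squares of its $\ell\times\ell$ minors sum to at least $\sigma_\ell(\mathcal K_L(c))^{2\ell}$. Some minor therefore has magnitude at least $(e^{-\kappa\lambda}/\sqrt{Ln_0})^\ell$.

Let $b$ be a column of $B$. Condition on its entries outside the $\ell$ columns of that minor. The $\ell$ coordinates of $\mathcal K_L(c)b$ indexed by the rows of the minor then have joint density at most $(\phi e^{\kappa\lambda}\sqrt{Ln_0})^\ell$. The columns of $B$ are independent, so for a suitable $\kappa_1$,

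$$
\mathbb P\Big(\max_{k<L}\|c^\top A^kB\|_\infty\le(2d+5)\tau\Big)\le\big(\tau e^{\kappa_1\lambda}\big)^{m\ell}. \tag{3}
$$

*Step 3.* For $k<L$, the entries of $A^kB$ have magnitude at most $(d+1)^L$. For each support of size $s$ containing $j$, divide $[-2,2]^s$ into cubes of side at most $\tau/(s(d+1)^L)$. From each cube choose a point with $|c_j|\ge\epsilon$, if there is one. After enlarging $\kappa_1$, this net has at most $r^s(e^{\kappa_1\lambda}/\tau)^s$ points. If $j$ is not separated, the event in (3) occurs at a net point.

Set $\tau=e^{-\kappa_2\lambda}$ with $\kappa_2=\max\{2\kappa_1,4(s+2)\}$. We have $m\ell\ge8s$ and $\lambda m\ell\ge m\ell^2\ge\log r$. The conditional probability that $j$ is not separated is thus at most

$$
r^s\tau^{-2s}\tau^{m\ell/2}\le r^s\tau^{m\ell/4}\le r^se^{-(s+2)\lambda m\ell}\le e^{-\lambda}/r. \tag{4}
$$

By (2), each deep node fails to be separated with probability at most $\epsilon\delta/2$. By Markov's inequality, more than $\epsilon r$ of them fail with probability at most $\delta/2$. Lemma 2 now gives the recovery claim. Substituting $L$ and $\tau$ into $N=rm(L+1)n_{\rm rep}$ gives the cost. ∎

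### B. Proof of Theorem 2

Define

$$
\Phi(c,b)=\max_{|z|=2}\big|c^\top(zI-A)^{-1}b\big| .
$$

The following lemma says that random self-dynamics make the responses of any few nodes linearly independent, whatever the couplings are.

**Lemma 4.** *Let $b$ be fixed, with $\|b\|\le1$ and nonzero entries of magnitude at least $\beta$. Let $S$ be a set of $n$ nodes with $\operatorname{dist}(\operatorname{supp}b,i)\le R$ for all $i\in S$. For every $p\in(0,1)$, with probability at least $1-p$,*

$$
\Phi(c,b)\ge(\beta p^2)^n e^{-\kappa(n)(R+1)}\|c\|\qquad\text{for all }c\text{ supported on }S.
$$

*Here $\kappa(n)$ depends only on $n$, $\alpha$ and $\phi$.*

Apply the lemma to $b/\sqrt r$ and to every set of size $s$, with $p=\delta/(2r^s)$. With probability at least $1-\delta/2$, every $c\in\mathcal C$ satisfies $\Phi(c,b)\ge\nu\|c\|$, where $\nu=(\beta\delta/(r2^R))^\kappa$. Expanding the resolvent gives

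$$
\Phi(c,b)\le\sum_{k\ge0}2^{-k-1}|c^\top A^kb|\le\max_{k<L}|c^\top A^kb|+2\sqrt{sr}\,2^{-L}.
$$

Take the least $L$ that makes the last term at most $\epsilon\nu/2$, and set $\tau=\epsilon\nu/(8(d+2))$. Every node is then separated, and $N$ has the stated size. Lemma 2 completes the proof. ∎

### C. Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* If node $j$ has no path to a sensor, then $CA^ke_j=0$ for all $k$, and the system is unobservable.

Suppose instead that every node reaches a sensor. Let $b$ be the normalized indicator vector of the sensors. Apply Lemma 4 to $A^\top$ with $S=[r]$, and let $p\to0$. Almost surely, no $c\ne0$ satisfies $b^\top A^kc=0$ for all $k$. Since $b^\top$ is a combination of the rows of $C$, the pair $(A,C)$ is observable. There are finitely many allocations, so this holds for all of them at once. ∎

*Proof of Theorem 3.* Every node reaches a sensor in the declared graph, and all declared edges are true. Lemma 1 gives observability.

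Suppose all nodes of a declared sink component are $\epsilon$-recovered. Then no true edge leaves it, so it contains a true sink component. At most $n^*$ declared sink components are of this kind. Each of the others contains a node that is not $\epsilon$-recovered. Theorems 1 and 2 bound the number of such nodes by $\epsilon r+r_0$ and by $0$, respectively. ∎

## VI. A Matching Lower Bound

The hard instance is a directed cycle with a short path leaving each of its nodes. Fix an integer $g\ge1$ and let $r=(g+1)J$. The *positions* are the pairs $(p,h)$ with $p\in\mathbb Z_J$ and $0\le h\le g$. The edges are

$$
(p-1,0)\to(p,0)\qquad\text{and}\qquad(p,h-1)\to(p,h)\quad(1\le h\le g),
$$

each of weight $1/4$. The entries of $\xi$ are uniform on $[0,1/4]$, those of $B$ are uniform on $[0,1]$, and all are independent. The labels $1,\dots,r$ are assigned to positions by an unknown uniformly random bijection.

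For every labeling, Assumptions 1–3 hold with $d=2$, $\alpha=1/4$ and $\phi=4$. Row sums of $A$ are at most $1/2$ and column sums are at most $3/4$, so $\|A\|<2/3$. For large $r$, every node is deep. The sink components are the single nodes $(p,g)$, so $n^*=r/(g+1)$.

**Theorem 4 (Lower Bound).** *Fix $g\ge1$ and $\gamma,\theta\in(0,1)$. Suppose*

$$
m\le(\log r)^{1-\gamma},\qquad\bar n\le r^{1-\gamma},\qquad N\le r\exp\Big(\tfrac14\sqrt{\gamma(\log r)/m}\Big).
$$

*On the instance above, the probability that an adaptive learner outputs an observable allocation with at most $(1-\theta)r$ sensors tends to zero as $r\to\infty$. For $g=1$, so does the probability that it correctly lists the children of at least $90\%$ of the nodes.*

The proof is in Appendix B. For example, take $g=99$, so that sensors on $1\%$ of the nodes suffice. Within the budget of Theorem 4, no learner can ensure observability with sensors on $99\%$ of the nodes. With a larger constant in the exponent, Theorem 3 does so with $1.01\%$.

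## VII. Conclusions

For sparse networks with heterogeneous nodes and few inputs, identification and sensor allocation under limited sensing both cost $r\exp(\Theta(\sqrt{(\log r)/m}))$ measurements. One sensor attains this rate with nonadaptive experiments.

The results are asymptotic in nature, since the constants grow rapidly with the degree $d$. As in [1], observability is a rank condition, and we make no claim about the conditioning of the resulting observer. We leave open whether the rate (1) can be attained with deterministic input gains, and whether the running time can also be made nearly linear.

## Appendix A: Proofs for Section V

*Proof of Lemma 4.* We construct a polynomial in a few diagonal entries that controls the independence of the responses. We show that it is large at one complex point, and then transfer this bound to the random point.

**Step 1: Reduction to few variables.** Write $S=\{j_1,\dots,j_n\}$ and $R_a=\operatorname{dist}(\operatorname{supp}b,j_a)$. Let $T$ be the union of one shortest path from $\operatorname{supp}b$ to each $j_a$. Then $|T|\le n(R+1)$.

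Put $U=[r]\setminus T$ and condition on $\xi_U$. For $|z|>1$ and $\zeta\in\mathbb C^T$, define

$$
\begin{aligned}
M(z,\zeta)&=zI-\operatorname{diag}(\zeta)-W_{TT}-A_{TU}(zI-A_{UU})^{-1}A_{UT},\\
f(z)&=b_T+A_{TU}(zI-A_{UU})^{-1}b_U .
\end{aligned}
$$

The Schur complement formula gives $[(zI-A)^{-1}b]_T=M(z,\xi_T)^{-1}f(z)$. With $\operatorname{adj}$ denoting the adjugate, set

$$
\begin{aligned}
P(z_1,\dots,z_n;\zeta)&=\det\Big(\big[\operatorname{adj}(M(z_k,\zeta))f(z_k)\big]_{j_a}\Big)_{a,k=1}^n,\\
Q(\zeta)&=\det\Big(\big[\operatorname{adj}(\zeta_{j_k}I-\operatorname{diag}(\zeta)-W_{TT})\,b_T\big]_{j_a}\Big)_{a,k=1}^n .
\end{aligned}
$$

For fixed $z_1,\dots,z_n$, the function $P$ is a polynomial of degree at most $n$ in each $\zeta_u$.

**Step 2: $Q$ is large somewhere on the unit torus.** For a diagonal matrix $Z$, the path expansion of a cofactor reads

$$
[\operatorname{adj}(Z-W_{TT})b_T]_j=\sum_\pi w(\pi)\det\big((Z-W_{TT})_{T\setminus\pi,\,T\setminus\pi}\big).
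$$

The sum runs over simple paths $\pi$ in $T$ from $\operatorname{supp}b$ to $j$, including paths of length zero. The weight $w(\pi)$ is the entry of $b$ at the start of $\pi$ times the product of its edge weights.

Take $Z=zI-\operatorname{diag}(\zeta)$ and $j=j_a$. The resulting polynomial has degree $|T|-R_a-1$, and its top homogeneous part is

$$
F_a(z,\zeta)=\sum_{\pi\text{ of length }R_a}w(\pi)\prod_{u\in T\setminus\pi}(z-\zeta_u).
$$

The value $F_a(\zeta_{j_k},\zeta)$ vanishes unless $j_k$ lies on one of these shortest paths. That requires $k=a$ or $R_k<R_a$. After ordering $S$ by distance, the matrix of top parts is triangular. Hence $Q$ has the homogeneous part $\prod_aF_a(\zeta_{j_a},\zeta)$.

Let $\mathfrak m(F)$ be the Mahler measure of $F$, the exponential of the mean of $\log|F|$ over the unit torus. It is multiplicative, and it is at most the maximum of $|F|$ on the torus. Apply Jensen's formula one variable at a time. This shows that $\mathfrak m(F)$ is at least the magnitude of the coefficient of the lexicographically smallest monomial of $F$, for any order of the variables.

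For the $a$-th factor, put $\zeta_{j_a}$ first in this order. Setting it to zero leaves $\sum_\pi\pm w(\pi)\prod_{u\in T\setminus\pi}\zeta_u$. A shortest path is determined by its node set, so these monomials are distinct. Each coefficient has magnitude at least $\beta\alpha^R$. The $a$-th factor therefore has Mahler measure at least $\beta\alpha^R$.

On the torus, the maximum of $|Q|$ is at least that of any homogeneous part, by averaging over common rotations of the variables. So there is a point $\zeta$ with all $|\zeta_u|=1$ and

$$
|Q(\zeta)|\ge(\beta\alpha^R)^n .
$$

**Step 3: Restoring the rest of the network.** For this $\zeta$, consider

$$
\omega\mapsto P(\zeta_{j_1}+\omega,\dots,\zeta_{j_n}+\omega;\ \zeta+\omega\mathbf 1).
$$

This function is holomorphic for $|\omega|>2$. The shift cancels in $zI-\operatorname{diag}(\zeta)$, and the terms involving $U$ vanish as $\omega\to\infty$. The limit at infinity is therefore $Q(\zeta)$.

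By the maximum principle, the function has magnitude at least $|Q(\zeta)|$ at some point with $|\omega|=3$. This gives points with $2\le|z'_k|\le4$ and $|\zeta'_u|\le4$, depending only on $\xi_U$, such that

$$
|P(z';\zeta')|\ge(\beta\alpha^R)^n. \tag{5}
$$

**Step 4: Passing to the random diagonal.** Let $\nu$ be the minimum of $\Phi(c,b)$ over unit vectors supported on $S$. Let $H$ be the $n\times n$ matrix with entries $[(z'_kI-A)^{-1}b]_{j_a}$.

The columns of $H$ have norm at most $1$. The maximum principle on $|z|\ge2$ gives $\sigma_n(H)\le\sqrt n\,\nu$. Hence $|\det H|\le n^{n/2}\nu$. Also $\|M(z'_k,\xi_T)\|\le6$. Therefore

$$
|P(z';\xi_T)|=|\det H|\prod_k|\det M(z'_k,\xi_T)|\le6^{n|T|}n^{n/2}\nu .
$$

Combine this with (5), Lemma 7 below, and Markov's inequality. For every $x>0$,

$$
\mathbb P(\nu\le x\mid\xi_U)\le(1+9\phi)^{|T|}\left(\frac{6^{n|T|}n^{n/2}x}{(\beta\alpha^R)^n}\right)^{1/(2n)}.
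$$

Since $|T|\le n(R+1)$, the right side is at most $p$ for $x=(\beta p^2)^ne^{-\kappa(n)(R+1)}$ and a suitable $\kappa(n)$. ∎

*Proof of Lemma 3.* We use Lemmas 5 and 6 below. Let $\lambda_q=D^q\lambda$, where $D\ge2$ is a constant chosen at the end. Apply Lemma 5 at the scales $\lambda_0,\dots,\lambda_{s-1}$ to every node $v$ within undirected distance $2s\ell$ of $j$. The total failure probability is at most $s(2d+1)^{2s\ell}e^{-\lambda}$. Assume no failure occurs, and fix $c\in\mathcal C$ with $|c_j|\ge e^{-\lambda}$.

**Step 1: Discarding small entries.** The $s$ intervals $[e^{-\lambda_{q+1}},e^{-\lambda_q})$, for $0\le q<s$, together contain at most $s-1$ of the numbers $|c_i|$. Choose $q$ whose interval contains none. Let $c'$ keep only the entries of magnitude at least $e^{-\lambda_q}$. Then $c'_j\ne0$ and $\|c-c'\|\le\sqrt s\,e^{-D\lambda_q}$.

**Step 2: Finding a delayed source.** Link two nodes of $\operatorname{supp}c'$ if some node has distance at most $\ell$ to both. Let $S$ be the connected cluster of $j$ under these links.

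At most $s(d+1)^\ell$ nodes have distance less than $\ell$ to $S$. Since $j$ is deep, some ancestor has distance at least $\ell$ to $S$. A shortest path from that ancestor to $S$ contains a node $v$ with $\operatorname{dist}(v,S)=\ell$.

By the definition of the cluster, $v$ has distance greater than $\ell$ to every node of $\operatorname{supp}c'\setminus S$. Thus $\operatorname{dist}(v,\operatorname{supp}c')=\ell$. Moreover, $v$ is within undirected distance $2s\ell$ of $j$.

**Step 3: Conclusion.** Lemma 5 gives $\Phi(c',e_v)\ge e^{-\kappa\lambda_q}$. Lemma 6 then gives

$$
\sigma_\ell(\mathcal K_{L'}(c'))\ge e^{-\kappa_3\lambda_q},\qquad L'=\lceil\kappa_3\lambda_q\rceil,
$$

where $\kappa_3$ does not depend on $D$. On the other hand, $\|\mathcal K_{L'}(c-c')\|\le\sqrt{sL'}\,e^{-D\lambda_q}$. For $D$ large enough, this is at most $\tfrac12e^{-\kappa_3\lambda_q}$. Hence $\sigma_\ell(\mathcal K_{L'}(c))\ge\tfrac12e^{-\kappa_3\lambda_q}$. Adding rows cannot decrease $\sigma_\ell$, and $\lambda_q\le D^s\lambda$. The lemma follows. ∎

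### A. Supporting Details

**Lemma 5 (One Source Detects All Sparse Combinations).** *Fix a node $v$ and $\lambda\ge1$. With probability at least $1-e^{-\lambda}$, the following holds for all $c\in\mathcal C$. If $|c_i|\ge e^{-\lambda}$ for some $i$ with $\operatorname{dist}(v,i)\le\lambda$, then $\Phi(c,e_v)\ge e^{-\kappa\lambda}$.*

*Proof.* Let $R\ge\lambda$. The ball $\{i:\operatorname{dist}(v,i)\le R\}$ has at most $(d+1)^{sR}$ nonempty subsets of size at most $s$. Apply Lemma 4 to each, with $b=e_v$ and $p=e^{-R}(d+1)^{-sR}/s$. With probability at least $1-e^{-\lambda}/s$, every $c\in\mathcal C$ supported in the ball satisfies

$$
\Phi(c,e_v)\ge e^{-\kappa_4R}\|c\|,
$$

where $\kappa_4$ does not depend on $R$. Require this at the radii $R_q=D^q\lambda$ for $0\le q<s$.

Now take $c$ as in the statement. One of the $s$ distance ranges $(R_q,R_{q+1}]$ contains no node of its support. The part of $c$ within distance $R_q$ contributes at least $e^{-(\kappa_4+1)R_q}$ to $\Phi$.

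Every remaining node $i$ of the support has distance greater than $DR_q$ from $v$. The resolvent series gives $|[(zI-A)^{-1}]_{iv}|\le2^{-DR_q}$ on $|z|=2$. These nodes contribute at most $2s\,2^{-DR_q}$ in total. For a large enough constant $D$, this is at most half the lower bound. Since $R_q\le D^s\lambda$, the claim follows. ∎

**Lemma 6 (A Delay Forces Large Rank).** *Let $\|A\|\le1$, $c\in\mathcal C$ and $\lambda\ge\ell$. Suppose $\operatorname{dist}(v,\operatorname{supp}c)\ge\ell$ and $\Phi(c,e_v)\ge e^{-\lambda}$. Then $\sigma_\ell(\mathcal K_L(c))\ge e^{-7\lambda}$ for all $L\ge\kappa\lambda$.*

*Proof.* Define $F(x)=\sum_{k\ge0}(c^\top A^ke_v)x^k$ for $|x|<1$. Its first $\ell$ coefficients vanish, and $\max_{|x|=1/2}|F(x)|\ge2e^{-\lambda}$.

For a unit vector $p=(p_0,\dots,p_{\ell-1})$, set $y=\sum_ip_iA^ie_v$. Then $\|y\|\le\sqrt\ell$. Because the first $\ell$ coefficients of $F$ vanish,

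$$
\sum_{k\ge0}(c^\top A^ky)x^k=x^{1-\ell}\tilde p(x)F(x),\qquad\tilde p(x)=\sum_ip_ix^{\ell-1-i}. \tag{6}
$$

We next find a circle on which $\tilde p$ is not small. Write $\tilde p(x)=a\prod_k(x-\mu_k)$. By Parseval's identity, $1\le\max_{|x|=1}|\tilde p(x)|\le|a|\prod_k(1+|\mu_k|)$. Hence

$$
\min_{|x|=\rho}|\tilde p(x)|\ge\prod_k\frac{|\rho-|\mu_k||}{1+|\mu_k|}.
$$

For every $t\ge0$, the average of $\log(|\rho-t|/(1+t))$ over $\rho\in[1/2,3/4]$ is at least $-\log66$. For $t\le2$ this holds because the average of $\log|\rho-t|$ is at least $-\log(8e)$. For $t>2$ the ratio exceeds $1/3$. So there is $\rho\in[1/2,3/4]$ with $|\tilde p(x)|\ge66^{-\ell}$ on $|x|=\rho$.

The maximum of $|F|$ on this circle is at least $2e^{-\lambda}$. Evaluating (6) at a maximizer gives

$$
2e^{-\lambda}66^{-\ell}\le\sum_{k\ge0}|c^\top A^ky|(3/4)^k\le4\|\mathcal K_L(c)y\|+8\sqrt{s\ell}\,(3/4)^L .
$$

For $L\ge\kappa\lambda$ the last term is at most $e^{-\lambda}66^{-\ell}$. Thus $\|\mathcal K_L(c)y\|\ge e^{-\lambda}66^{-\ell}/4$.

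In particular, the linear map $p\mapsto y$ is injective. On its $\ell$-dimensional range, $\mathcal K_L(c)$ multiplies norms by at least $e^{-\lambda}66^{-\ell}/(4\sqrt\ell)\ge e^{-7\lambda}$. ∎

### B. General Lemmas

**Lemma 7 (Fractional Moments).** *Let $\xi_1,\dots,\xi_k$ be independent, with values in $[-1,1]$ and densities bounded by $\phi$. Let $P$ be a complex polynomial of degree at most $n$ in each variable. If $|\zeta_u|\le4$ for all $u$, then*

$$
\mathbb E|P(\xi)|^{-1/(2n)}\le(1+9\phi)^k|P(\zeta)|^{-1/(2n)},
$$

*where the value $+\infty$ is allowed.*

*Proof.* First take $k=1$ and $P(\zeta)\ne0$. If $\mu_i$ are the roots of $P$, then

$$
|P(\zeta)/P(\xi)|\le\prod_i\big(1+5/|\xi-\mu_i|\big).
$$

For every complex $\mu$ we have $\int_{-1}^1|x-\mu|^{-1/2}dx\le4$. It follows that $\mathbb E(1+5/|\xi-\mu|)^{1/2}\le1+9\phi$. There are at most $n$ roots, so Hölder's inequality proves the claim. For general $k$, replace $\xi_u$ by $\zeta_u$ one coordinate at a time, conditioning on the others. ∎

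## Appendix B: Proofs for Section VI

*Proof of Theorem 4.* Let $V_1$ be the set of sinks and $V_0$ the set of other nodes. For a set $X$ of nodes, define

$$
\operatorname{adv}(X)=\frac{|X\cap V_0|}{|V_0|}-\frac{|X\cap V_1|}{|V_1|}.
$$

An observable allocation contains every sink. If it has at most $(1-\theta)r$ sensors, its complement has advantage at least $\theta$. When $g=1$ and $90\%$ of the child lists are correct, the set of nodes reported to have a child has advantage at least $4/5$. It therefore suffices to show that, for each fixed $\theta$, any output $X$ satisfies $\mathbb P(\operatorname{adv}(X)\ge\theta)\to0$.

Set $L=\lfloor\sqrt{\gamma(\log_2r)/(8m)}\rfloor$. Our hypotheses give $mL2^{-L}\to0$, and $N\le r2^L$ for large $r$. Implicit constants below may depend on $g,\gamma,\theta,\sigma_w,\sigma_\eta$.

**Step 1: A rounded experiment.** Every position $v$ has exactly one parent. Its *chain* consists of $v$ and the $L-1$ positions preceding it. Divide the range of each entry of $\xi$ and $B$ into $2^L$ equal intervals, and round down. The *signature* of $v$ is the list of rounded parameters along its chain. It is uniform on a set of size

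$$
\Lambda=2^{(m+1)L^2}\le r^{\gamma/4}.
$$

Let $\tilde x_t(v)$ be the state at $v$ when its chain is run in isolation, with rounded parameters and with the same inputs and process noise as the real system. In the *rounded experiment*, a sensor at $v$ reports $\tilde x_t(v)$ plus measurement noise. Write $\mathbb P$ and $\tilde{\mathbb P}$ for the joint laws of the system, the process noise, the learner's randomness and the readings in the two experiments.

Let $\tilde A_v$ be the rounded state matrix with the edge entering the chain of $v$ removed. All row sums are at most $1/2$. Rounding changes row $v$ of the $k$-th power by at most $k2^{1-k}2^{-L}$ in $\ell_1$ norm. Removing the edge changes that row only for $k\ge L$, and then by at most $2^{-k}$. Hence

$$
\sum_{k\ge0}\big\|[A^k-\tilde A_v^k]_v\big\|_1\le6\cdot2^{-L}.
$$

The part of $[x_t]_v-\tilde x_t(v)$ due to the inputs, including the rounding of $B$, therefore has magnitude at most $8\sqrt m\,2^{-L}$. The part due to process noise is a centered Gaussian with standard deviation at most $6\sigma_w2^{-L}$. This remains so given the sensors and length of the trajectory, because they are chosen before it starts.

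Given the system, the process noise and the past, each reading is Gaussian with variance $\sigma_\eta^2$ in both experiments. The chain rule for relative entropy gives

$$
\operatorname{KL}(\mathbb P\,\|\,\tilde{\mathbb P})=O(m4^{-L}N)=O(mr2^{-L}). \tag{7}
$$

**Step 2: Well-separated positions.** Let $M=\lfloor J/(4L)\rfloor$. For $a\in\mathbb Z_J$ and $0\le h<g$, define

$$
H_0=\{(a+4Lq,\,h):0\le q<M\},\qquad H_1=\{(a+4Lq+2L,\,g):0\le q<M\}.
$$

Put $Z(X)=|X\cap H_0|-|X\cap H_1|$. The average of $Z(X)/M$ over $(a,h)$ equals $\operatorname{adv}(X)$. If $\operatorname{adv}(X)\ge\theta$, then $Z(X)\ge\theta M$ for one of these fewer than $r$ choices.

Say that two positions *interact* if their chains intersect. Their first coordinates then have cyclic distance less than $L$. Thus no position interacts with two members of $H_0\cup H_1$. In particular, the members have disjoint chains and independent signatures.

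Let $\mathcal B$ be the event that, for every $(a,h)$ and every signature, each of $H_0$ and $H_1$ contains $(1\pm\theta/4)M/\Lambda$ positions with that signature. Since $M/\Lambda\ge r^{1-\gamma/4-o(1)}$, Chernoff's inequality and a union bound give $\mathbb P(\mathcal B)\to1$.

**Step 3: Simulation by yes/no questions.** Fix $(a,h)$. Call the positions in $H_0\cup H_1$, and their labels, *hidden*. Condition on:

- the parameters at all positions, assumed to satisfy $\mathcal B$;
- the labels of all positions that are not hidden;
- the signature belonging to each hidden label.

What remains is an independent uniform bijection between labels and positions in each signature class. Each class has size at least $M/\Lambda$.

We can simulate the rounded experiment using questions of the form "is label $i$ at position $v$?". At the start of a trajectory, ask this for every measured hidden label $i$ and every hidden position $v$ that interacts with a measured non-hidden node.

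If all answers for $i$ are negative, its chain is disjoint from every other measured chain. Its readings can then be generated from its signature, the inputs, and fresh noise. All other measured nodes have known positions and can be simulated directly.

A trajectory with $n$ sensors needs at most $n^2\le\bar nn$ questions and uses at least $n$ measurements. So at most $Q=\bar nN\le r^{2-\gamma+o(1)}$ questions are asked in total. We may assume that none is repeated.

**Step 4: Counting answer patterns.** Fix the randomness of the learner and the simulator, which is independent of the hidden bijections. The run is now determined by which questions receive the answer yes. Let $k=\lceil\theta^2M/(100\log r)\rceil$.

In a uniform bijection on $n$ elements, $j$ specified distinct matches all occur with probability at most $(n-j)!/n!\le(e/n)^j$. The indices of the first $k$ positive answers specify $k$ such matches. For large $r$, the probability of at least $k$ positive answers is therefore at most

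$$
\binom Qk\Big(\frac{e\Lambda}M\Big)^k\le\Big(\frac{e^2Q\Lambda}{kM}\Big)^k\le r^{-\gamma k/2}\le e^{-\gamma\theta^2M/200}.
$$

If there are fewer than $k$ positive answers, the output is one of at most $(Q+1)^{k-1}\le e^{\theta^2M/50}$ fixed sets of labels.

For a fixed set $X$, the variable $Z(X)$ is a sum of at most $2M$ signs. They are drawn without replacement within each class, and independently across classes. On $\mathcal B$ each sign has mean at most $\theta/4$, so $\mathbb EZ(X)\le\theta M/2$. The moment generating function of a sum drawn without replacement is at most that of the sum drawn with replacement [19, Theorem 4]. Hoeffding's inequality therefore bounds the probability of $Z(X)\ge\theta M$ by $e^{-\theta^2M/16}$.

Take a union bound over the possible outputs and over $(a,h)$. For the event $\mathcal E=\mathcal B\cap\{\operatorname{adv}(X)\ge\theta\}$, we obtain

$$
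\tilde{\mathbb P}(\mathcal E)\le r\big(e^{-\gamma\theta^2M/200}+e^{-\theta^2M/25}\big)=e^{-\Omega(r/L)}. \tag{8}
$$

**Step 5: Returning to the real experiment.** The data-processing inequality, together with (7) and (8), gives

$$
\mathbb P(\mathcal E)\le\frac{\operatorname{KL}(\mathbb P\,\|\,\tilde{\mathbb P})+\log2}{\log(1/\tilde{\mathbb P}(\mathcal E))}=O\big(mL2^{-L}+L/r\big)\to0 .
$$

Since $\mathbb P(\mathcal B)\to1$, the theorem follows. ∎

## References

[1] Y. Zhang, D. Cansever, and N. Li, "Provably efficient sensor allocation for unknown high-dimensional systems with limited sensing," arXiv:2605.16584, 2026.

[2] A. Olshevsky, "Minimal controllability problems," *IEEE Trans. Control Netw. Syst.*, 2014.

[3] Y.-Y. Liu, J.-J. Slotine, and A.-L. Barabási, "Observability of complex systems," *Proc. Natl. Acad. Sci.*, 2013.

[4] N. J. Cowan, E. J. Chastain, D. A. Vilhena, J. S. Freudenberg, and C. T. Bergstrom, "Nodal dynamics, not degree distributions, determine the structural controllability of complex networks," *PLoS ONE*, 2012.

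[5] S. Fattahi, N. Matni, and S. Sojoudi, "Learning sparse dynamical systems from a single sample trajectory," arXiv:1904.09396, 2019.

[6] B. M. Sanandaji, T. L. Vincent, and M. B. Wakin, "Exact topology identification of large-scale interconnected dynamical systems from compressive observations," *Proc. Amer. Control Conf.*, 2011.

[7] Y. H. Chang and C. Tomlin, "Inference of temporally evolving network dynamics with applications in biological systems," *Proc. IEEE Conf. Decis. Control*, 2011.

[8] D. Hayden, Y. H. Chang, J. Gonçalves, and C. Tomlin, "Compressed sensing for network reconstruction," arXiv:1411.4095, 2014.

[9] L. Gong, "Identification and recovery of linear dynamics from partial trajectories," arXiv:2610.04455, 2026.

[10] A. Jalali and R. Willett, "Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes," arXiv:1802.09511, 2018.

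[11] G. Dalle and Y. de Castro, "Minimax estimation of partially-observed vector autoregressions," arXiv:2106.09327, 2021.

[12] A. K. Ruwanpathirana, H. Tyagi, and S. G. W. Wang, "Learning structured linear dynamical systems from missing observations," arXiv:2610.11869, 2026.

[13] D. Soudry et al., "Efficient 'shotgun' inference of neural connectivity from highly sub-sampled activity data," *PLoS Comput. Biol.*, 2015.

[14] S. Turaga et al., "Inferring neural population dynamics from multiple partial recordings of the same neural circuit," *Adv. Neural Inf. Process. Syst.*, 2013.

[15] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

[16] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Commun. Math. Phys.*, 1993.

[17] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.

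[18] E. Mossel and N. Ross, "Shotgun assembly of labeled graphs," *IEEE Trans. Netw. Sci. Eng.*, 2019.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
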